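# A One-Sided Proof of Logarithmic Regret for Linear UCB User Scheduling in Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bandit-based user scheduling allows a massive multiple-input multiple-output (MIMO) system to find its strongest users without measuring every channel. Dou et al. proposed a linear upper confidence bound (UCB) scheduler, and their main theorem states that its regret is logarithmic in time. This paper gives a short, self-contained proof in their reward model, where a reward is a sum of squared moduli of independent complex Gaussian path gains, drawn independently in each slot. The proof covers any number of subcarriers and of users per subcarrier, and it allows users with equal means. In the first stage, one elementary inequality shows that UCB values rarely fall below the means. In the second stage, the remaining mistakes are bounded by a logarithmic exploration term and the total squared error of the sample means, whose expectation is a harmonic sum. No sub-exponential concentration inequality is needed. When the optimal set of users is unique, an energy balance replaces the second stage and uses only the nonnegativity and the means of the rewards.

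**Keywords:** massive MIMO; user scheduling; multi-armed bandit; regret analysis

## 1. Introduction

A base station (BS) in a massive MIMO system may have far more candidate users than it can measure in one slot. It must then learn which channels are strong from the users that it serves. Dou et al. modeled this task as a combinatorial multi-armed bandit (CMAB), with channel energy as the reward, and scheduled the users with the largest UCB values [1]. Their Theorem 1 bounds the regret after $T$ slots by $O(\ln T)$.

Logarithmic regret has been studied extensively. Lai and Robbins [2] and Agrawal [3] obtained it from separate conditions on underestimation and overestimation. Auer et al. gave the standard finite-time analysis for bounded rewards [4], and Anantharam et al. treated several plays per slot [5]. Gai et al. extended the method of [4] to linear combinatorial rewards [6]. The proof in [1] follows that pattern, with auxiliary counters, a union bound over vectors of sample counts, and a two-sided concentration inequality.

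Shorter arguments are available. Chen et al. worked with one confidence event per base arm [7], and Kveton et al. compared selected and omitted arms in pairs [8]. Lattimore and Szepesvári presented compact single-play proofs [9], and Krishnamurthy reduced the single-play analysis to a two-sided concentration hypothesis and two deterministic lemmas [10]. However, these arguments use exponential bounds for both tails. Channel energy has an upper tail that is not sub-Gaussian, so applying them calls for a bound with two regimes, as in the light-tailed analysis of Liu et al. [11]. The lower tail is easier. It is sub-Gaussian, as Laurent and Massart showed for Gaussian quadratic forms [12] and Maurer showed for nonnegative variables with finite second moments [13].

This paper proves the theorem of [1], in its reward model and for its unmodified algorithm, with an exponential bound for the lower tail only. We keep the pairwise comparison of [8] and the classical counting by sample size [4,9]. The simplification is that overestimates need not be exponentially rare. Each sample size of a user can account for only one mistake, so the variance of the sample mean, which is of order $1/n$, already sums to a logarithm. For a unique optimal set, we also remove the variance estimate and the sample-size threshold. This second argument examines the collected reward at the last selection, an idea used by Abbasi-Yadkori et al. for bounds of order $\sqrt T$ or larger in model selection [14]. We combine it with Wald's identity [15] to obtain a logarithmic bound.

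## 2. Preliminaries

### 2.1. System Model

The BS has $K$ candidate users and $F\ge1$ subcarriers. Each subcarrier serves $U\ge1$ users, so $N=FU\le K$ users are scheduled per slot. Following Equation (11) of [1], the reward of user $i$ in slot $t$ is

$$
r_{i,t}=\sum_{l=1}^{L_i}|\rho_{i,l,t}|^2,\qquad \rho_{i,l,t}\sim\mathcal{CN}(0,\sigma_{i,l}^2),\qquad 0\le\sigma_{i,l}^2\le1, \tag{1}
$$

where $1\le L_i\le L$ is the number of paths. This is the channel energy for orthonormal steering vectors, and we take it as the reward law, as the analysis in [1] does.

The gains are independent and identically distributed (i.i.d.) across slots, and the paths of one user are independent. Different users may be dependent within a slot. Each $|\rho_{i,l,t}|^2$ is exponential with mean $\sigma_{i,l}^2$. Thus,

$$
\mu_i=\mathbb E\,r_{i,t}=\sum_l\sigma_{i,l}^2,\qquad \operatorname{Var}(r_{i,t})=\sum_l\sigma_{i,l}^4\le L_i. \tag{2}
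$$

Table 1 collects the main symbols.

**Table 1.** Key notations.

| Notations | Parameters |
|---|---|
| $K$, $N=FU$ | The numbers of candidate and scheduled users |
| $L_i$, $L$ | The number of paths of user $i$ and its upper bound |
| $\mathcal A_t$, $\mathcal A^*$ | The set scheduled in slot $t$ and a fixed optimal set |
| $m_{i,t}$ | The number of selections of user $i$ in slots $1,\dots,t$ |
| $S_{i,n}$ | The sum of the first $n$ rewards collected from user $i$ |
| $H_T$ | The harmonic sum $\sum_{n=1}^T1/n\le1+\ln T$ |

### 2.2. The Description of the CMAB

A super arm is a set of $N$ users. The BS chooses $\mathcal A_t$ before the gains of slot $t$ are drawn and then observes $r_{i,t}$ for each $i\in\mathcal A_t$. Number the users so that $\mu_1\ge\dots\ge\mu_K$, and let $\mathcal A^*=\{1,\dots,N\}$. The gap of a super arm and the regret are

$$
\Delta(\mathcal A)=\sum_{j\in\mathcal A^*}\mu_j-\sum_{i\in\mathcal A}\mu_i,\qquad
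\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta(\mathcal A_t). \tag{3}
$$

If all gaps vanish, the regret is zero. Otherwise, let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps.

To define $S_{i,n}$ for every $n$, set $S_{i,0}=0$ and imagine that all users are observed in every slot after $T$. Whether the $n$-th observation of user $i$ occurs in slot $t$ is decided before $r_{i,t}$ is drawn. That observation therefore has the law (1) and is independent of the earlier ones. Hence, for fixed $n$, $S_{i,n}$ is a sum of $n$ i.i.d. rewards.

## 3. Two-Stage Regret Analysis

### 3.1. Linear UCB User Scheduling Algorithm

With $n=m_{i,t-1}$, the UCB value in Equation (12) of [1] is $u_i(t)=\infty$ if $n=0$, and otherwise

$$
u_i(t)=\frac{S_{i,n}}n+v_i(n,t),\qquad
v_i(n,t)=\max\left\{\frac{16(U+1)\ln t}{n},\ \sqrt{\frac{2L_i(U+1)\ln t}{n}}\right\}. \tag{4}
$$

Here we use the normalization $\bar c=1$ of [1]. An upper bound on the path count may be used as $L_i$, since paths of zero power can be added to (1).

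**Algorithm 1:** The linear UCB scheduler of [1] in slot $t$

> **Input:** The selection count and the collected reward of each user.
>
> 1: Evaluate (4) for $i=1,\dots,K$;
>
> 2: Let $\mathcal A_t$ consist of $N$ users with the largest values, breaking ties by any rule based on the past;
>
> 3: Observe the rewards of these users and update their counts and sums;
>
> **Output:** $\mathcal A_t$.

### 3.2. Regret Bound Based on the Squared Error

**Theorem 1.** *In the model of Section 2, the regret of Algorithm 1 is $O(\ln T)$, whether or not the optimal super arm is unique. Specifically, if some gap is positive, then for every $T\ge1$,*

$$
\mathrm{Regret}(T)\le\Delta_{\max}\left[NH_T+(K-N)\left(1+\ell+\frac{4LH_T}{\Delta_{\min}^2}\right)\right], \tag{5}
$$

*where $\ell=(U+1)\max\{32/\Delta_{\min},\,8L/\Delta_{\min}^2\}\ln T$.*

**Proof.** *First stage.* Call slot $t$ *pessimistic* if $u_j(t)<\mu_j$ for some $j\in\mathcal A^*$, and let $B$ be the number of pessimistic slots up to $T$. Since $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, a path gain $\rho$ of power $\sigma^2\le1$ satisfies

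$$
\mathbb E\,e^{\lambda(\sigma^2-|\rho|^2)}=\frac{e^{\lambda\sigma^2}}{1+\lambda\sigma^2}\le e^{\lambda^2/2}\qquad\text{for all }\lambda\ge0. \tag{6}
$$

The sum $S_{j,n}$ has $nL_j$ independent path terms. Markov's inequality with $\lambda=x/(nL_j)$ therefore gives

$$
P\{n\mu_j-S_{j,n}\ge x\}\le e^{-x^2/(2nL_j)}\qquad(x\ge0). \tag{7}
$$

If $u_j(t)<\mu_j$, then the event in (7) occurs for some $1\le n<t$ with $x=\sqrt{2nL_j(U+1)\ln t}$. Each of these events has probability at most $t^{-(U+1)}$. Summing over $n$, $j$ and $t$, we obtain

$$
\mathbb EB\le N\sum_{t=1}^Tt^{-U}\le NH_T. \tag{8}
$$

*Second stage.* Consider a slot $t\le T$ that is not pessimistic and has $\Delta(\mathcal A_t)>0$. Since $\mathcal A_t$ and $\mathcal A^*$ have equal size, there are $i\in\mathcal A_t\setminus\mathcal A^*$ and $j\in\mathcal A^*\setminus\mathcal A_t$ with $\mu_j>\mu_i$. Replacing $j$ by $i$ in $\mathcal A^*$ gives a super arm with gap $\mu_j-\mu_i$, so this difference is at least $\Delta_{\min}$. The algorithm preferred $i$ to $j$, and thus

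$$
u_i(t)\ge u_j(t)\ge\mu_j\ge\mu_i+\Delta_{\min}. \tag{9}
$$

Charge the slot to the pair $(i,n)$, where $n=m_{i,t-1}$. No pair is charged twice, because selecting $i$ increases its count. If $n>\ell$, then $v_i(n,t)\le\Delta_{\min}/2$, and (9) gives $S_{i,n}/n-\mu_i\ge\Delta_{\min}/2$. Therefore,

$$
\sum_{t=1}^T\mathbf 1\{\Delta(\mathcal A_t)>0\}\le B+\sum_{i\notin\mathcal A^*}\left[1+\ell+\frac4{\Delta_{\min}^2}\sum_{n=1}^T\left(\frac{S_{i,n}}n-\mu_i\right)^2\right]. \tag{10}
$$

By (2), the $n$-th square has expectation at most $L/n$. Taking expectations, using (8), and multiplying by $\Delta_{\max}$ gives (5). $\square$

### 3.3. Regret Bound Based on an Energy Balance

The theorem of [1] is now proved. When the optimal super arm is unique, the second stage can be carried out without any deviation estimate. A weak user can keep a high UCB value only by delivering energy, and its expected delivery is fixed by its mean.

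**Theorem 2.** *In the model of Section 2, let $i$ be a user with $\Delta_i=\mu_N-\mu_i>0$. Under Algorithm 1, for every $T\ge1$,*

$$
\mathbb E\,m_{i,T}\le(U+1)\max\left\{\frac{32}{\Delta_i},\frac{2L_i}{\Delta_i^2}\right\}\ln T+\frac{2\mu_N}{\Delta_i}\left(1+N\sum_{t=1}^Tt^{-U}\right). \tag{11}
$$

*If the optimal super arm is unique, then (11) holds for every $i>N$, and $\mathrm{Regret}(T)\le\Delta_{\max}\sum_{i>N}\mathbb E\,m_{i,T}=O(\ln T)$.*

**Proof.** Let $c=(U+1)\max\{16,L_i/\Delta_i\}\ln T$. The arithmetic–geometric mean inequality gives $nv_i(n,t)\le n\Delta_i/2+c$ for $n\ge1$ and $t\le T$.

If $i$ is selected in a slot that is not pessimistic, then some $j\in\mathcal A^*$ is omitted, so $u_i(t)\ge u_j(t)\ge\mu_N$. Multiplying by $n=m_{i,t-1}$, we obtain

$$
(\mu_i+\Delta_i/2)\,n\le S_{i,n}+c, \tag{12}
$$

which also holds trivially for $n=0$. Take $n$ from the last such slot up to $T$, or take $n=0$ if there is none. All later selections of $i$ occur in pessimistic slots, so $m=m_{i,T}$ satisfies $n\le m\le n+1+B$. Energy is nonnegative, so $S_{i,n}\le S_{i,m}$. Since $\mu_i+\Delta_i/2\le\mu_N$, we have

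$$
(\mu_i+\Delta_i/2)\,m\le S_{i,m}+c+\mu_N(1+B). \tag{13}
$$

Because $\mathcal A_t$ is independent of $r_{i,t}$,

$$
\mathbb E\,S_{i,m}=\sum_{t=1}^T\mathbb E\big[\mathbf 1\{i\in\mathcal A_t\}\,r_{i,t}\big]=\mu_i\,\mathbb Em. \tag{14}
$$

Taking expectations in (13) leaves $(\Delta_i/2)\,\mathbb Em\le c+\mu_N(1+\mathbb EB)$, and (8) gives (11). Finally, uniqueness means that $\mu_i<\mu_N$ for all $i>N$, and every non-optimal super arm contains such a user. $\square$

## 4. Comparison Results

Table 2 lists the tools that each argument needs for the rewards (1). All four use an exponential bound for the lower tail.

**Table 2.** Ingredients of the regret proofs.

| Ingredient | Proof in [1] | Arguments of [7–10], adapted to (1) | Theorem 1 | Theorem 2 (unique optimum) |
|---|---|---|---|---|
| Control of overestimates | Exponential bound with two regimes | Exponential bound with two regimes | Variance | Mean |
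| Union bound over vectors of counts | Yes | No | No | No |
| Sample-size threshold | Yes | Yes | Yes | No |

The upper-tail inequality is not hidden in another step. The two proofs use the law (1) only through nonnegativity, the variance bound in (2), and (7). These properties hold for any i.i.d. nonnegative rewards with $\mathbb E\,r_{i,t}^2\le L_i$. Indeed, as in [13],

$$
\mathbb E\,e^{-\lambda r_{i,t}}\le1-\lambda\mu_i+\frac{\lambda^2L_i}{2}\le e^{-\lambda\mu_i+\lambda^2L_i/2}\qquad(\lambda\ge0), \tag{15}
$$

which again yields (7). Both theorems therefore hold for such rewards. An example is a suitably scaled log-normal energy, which has no finite positive exponential moment and admits no sub-exponential tail bound.

The form of the union bound also matters. A union over the counts of two super arms has up to $t^{2N}$ terms, so it calls for an exploration constant that grows with $N$. The proof in [1] is written for super arms of size $U$, whereas the algorithm selects $FU$ users. The union leading to (8) has fewer than $t$ terms per user, so the factor $U+1$ in (4) suffices for every $F$.

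## 5. Conclusions

This paper gives an elementary proof that the linear UCB scheduler of Dou et al. has logarithmic regret in their Gaussian path-gain reward model with independent slots. The only distributional estimates are the one-sided inequality (6) and the variance of a sample mean. When the optimal super arm is unique, the identity (14) replaces the variance estimate. Like the original theorem, these results concern fixed channel statistics and exactly observed energies. Noisy channel estimates and changing statistics would need a separate analysis.

## Abbreviations

| Abbreviation | Meaning |
|---|---|
| BS | base station |
| CMAB | combinatorial multi-armed bandit |
| i.i.d. | independent and identically distributed |
| MIMO | multiple-input multiple-output |
| UCB | upper confidence bound |

## References

1. Dou, J.; Liu, X.; Qie, S.; Li, J.; Wang, C. Spectrum allocation and user scheduling based on combinatorial multi-armed bandit for 5G massive MIMO. *Sensors* **2023**, *23*, 7512.
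2. Lai, T.L.; Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **1985**, *6*, 4–22.
3. Agrawal, R. Sample mean based index policies with O(log n) regret for the multi-armed bandit problem. *Adv. Appl. Probab.* **1995**, *27*, 1054–1078.
4. Auer, P.; Cesa-Bianchi, N.; Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Mach. Learn.* **2002**, *47*, 235–256.
5. Anantharam, V.; Varaiya, P.; Walrand, J. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards. *IEEE Trans. Autom. Control* **1987**, *32*, 968–976.
6. Gai, Y.; Krishnamachari, B.; Jain, R. Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations. *IEEE/ACM Trans. Netw.* **2012**, *20*, 1466–1478.
7. Chen, W.; Wang, Y.; Yuan, Y. Combinatorial multi-armed bandit: General framework and applications. In Proceedings of the 30th International Conference on Machine Learning, 2013; pp. 151–159.
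8. Kveton, B.; Wen, Z.; Ashkan, A.; Eydgahi, H.; Eriksson, B. Matroid bandits: Fast combinatorial optimization with learning. *arXiv* **2014**, arXiv:1403.5045.
9. Lattimore, T.; Szepesvári, C. *Bandit Algorithms*; Cambridge University Press: Cambridge, UK, 2020; Chapters 7–8.
10. Krishnamurthy, V. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. *arXiv* **2025**, arXiv:2512.18409.
11. Liu, K.; Zheng, T.; Zhou, Z.-H. Extended UCB policies for multi-armed bandit problems. *arXiv*, arXiv:1112.1768.
12. Laurent, B.; Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.* **2000**, *28*, 1302–1338.
13. Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **2003**, *4*, 15.
14. Abbasi-Yadkori, Y.; Pacchiano, A.; Phan, M. Regret balancing for bandit and RL model selection. *arXiv* **2020**, arXiv:2006.05491.
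15. Wald, A. On cumulative sums of random variables. *Ann. Math. Stat.* **1944**, *15*, 283–296.
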